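# Online Kernel Classification Beyond the Support Vector Machine Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that the Bayes rule can be approximated in $L^1$ from a reproducing kernel Hilbert space with exponent $\beta\in(0,1)$. Under this hypothesis Ying and Zhou proved an excess misclassification error of order $T^{\varepsilon-\beta/(2\beta+2)}$ for online regularized learning with the hinge loss. The best rate known since, online or off-line, is $T^{-\beta/(\beta+1)}$. We give an online algorithm with exponent $\min\{\beta,1/2\}$ under the same hypothesis. It needs no capacity condition, no noise condition and no knowledge of $\beta$. A lower bound matches its rate for every $\beta$, logarithmic factors included. A second algorithm runs in polynomial time. It improves the known rate for $\beta>3/5$, and for every $\beta$ when the approximants are bounded, and it has the optimal exponent for $\beta\ge5/7$. We also prove that neither the support vector machine nor its online version with polynomial step sizes can exceed the exponent $\beta/(\beta+1)$.

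**Index Terms**—Online learning, hinge loss, reproducing kernel Hilbert spaces, minimax rates, chaining, entropy regularization.

## I. INTRODUCTION

This paper determines the best learning rate that is possible under the hypothesis used by Ying and Zhou [22] for online classification with the hinge loss.

Let $X$ be a compact metric space and $\rho$ a probability distribution on $X\times\{1,-1\}$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L^1_{\rho_X}$ and $L^2_{\rho_X}$. With the convention $\operatorname{sgn}0=1$, the *Bayes rule* is $f_c=\operatorname{sgn}f_\rho$. The *excess misclassification error* of $f:X\to\mathbb R$ is

$$\Delta(f)=\operatorname{Prob}\{\operatorname{sgn}f(x)\ne y\}-\operatorname{Prob}\{f_c(x)\ne y\}=\int_{\{\operatorname{sgn}f\ne f_c\}}|f_\rho|\,d\rho_X .$$

Let $K$ be a Mercer kernel on $X$, let $K_x=K(x,\cdot)$, and let $\mathcal H_K$ be the associated reproducing kernel Hilbert space (RKHS). We scale $K$ so that $K(x,x)\le1$, which gives $\|f\|_\infty\le\|f\|_K$. The data $\mathbf z=\{(x_t,y_t)\}_{t=1}^T$, $T\ge2$, are independent draws from $\rho$.

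The support vector machine (SVM) is the off-line scheme

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1T\sum_{t=1}^T(1-y_tf(x_t))_++\frac\lambda2\|f\|_K^2\Big\}.\tag{1}$$

Its online version starts from $f_1=0$ and sets

$$f_{t+1}=(1-\eta_t\lambda)f_t+\eta_t\ell_tK_{x_t},\qquad \ell_t=y_t\mathbf 1\{y_tf_t(x_t)\le1\}.\tag{2}$$

*Definition 1:* Let $0<\beta<1$ and $A\ge1$. The pair $(K,\rho)$ belongs to $\mathcal P(\beta,A)$ if for every $0<\lambda\le1$ some $g\in\mathcal H_K$ satisfies

$$\|g-f_c\|_1+\lambda\|g\|_K^2\le A\lambda^\beta.\tag{3}$$

It belongs to $\mathcal P_\infty(\beta,A)$ if $g$ can always be chosen with $\|g\|_\infty\le A$ as well.

Condition (3) is the hypothesis (14) of [22]. From their convergence theory for (2), Ying and Zhou deduce in their Corollary 1 that

$$\mathbb E\,\Delta(f_{T+1})=O\big(T^{\varepsilon-\frac{\beta}{2(\beta+1)}}\big).$$

Other analyses double this exponent. Last iterate bounds for stochastic subgradient descent [23], [17], [14] give the rate $T^{-\beta/(\beta+1)}\log T$, and averaging removes the logarithm. Recent work on that logarithm can be found in [6]. The SVM also has the exponent $\beta/(\beta+1)$ [18]. Oracle inequalities with entropy and variance conditions give better exponents; see [19, Ch. 7] and the extension to gradient methods in [15]. For the hinge loss they return to $\beta/(\beta+1)$ when nothing is assumed about the capacity of $\mathcal H_K$. We know of no better exponent under (3) alone.

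Those arguments use (3) for one value of $\lambda$. We use it at all dyadic values together, along with the fact that $f_c$ takes only two values. Consecutive approximants then differ substantially only on a small set, and such differences are cheap to learn. To exploit this we keep the hinge loss gradients of (2) and replace the quadratic regularizer by an entropy.

## II. MAIN RESULTS

Throughout, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\beta$ and $A$, and $a\asymp b$ means $a\lesssim b\lesssim a$. In particular no constant depends on $X$, $K$ or $\rho$.

Let $\pi(u)=\max\{-1,\min\{1,u\}\}$, and put

$$I=\{i\in\mathbb Z:1\le2^i\le\sqrt T\},\qquad \gamma_i=\frac{2^i}{4\sqrt T}\le\frac14 .$$

Both of our algorithms have the following form.

*Definition 2:* Suppose that $a_t:X\to\mathbb R$ is computed from the first $t-1$ examples. For $t=1,\dots,T$ set

$$b_t=\prod_{s<t}\big(1-\gamma_0\ell_sp_s(x_s)\big),\quad F_t=\frac{a_t}{b_t},\quad p_t=\pi(F_t),\quad \ell_t=y_t\mathbf 1\{y_tF_t(x_t)\le1\}.\tag{4}$$

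The output is the classifier $\operatorname{sgn}\bar p$, where $\bar p=\frac1T\sum_{t=1}^Tp_t$.

### A. The optimal rate

Let $\zeta,\zeta'$ be independent centered Gaussian processes on $X$ with covariance $K$, and let $P$ be their joint law. Put $\varphi=\pi(\zeta)-\pi(\zeta')$. *Algorithm I* is (4) with

$$a_t(x)=\sum_{i\in I}\mathbb E_P\Big[\varphi(x)\prod_{s<t}\big(1+\gamma_i\ell_s\varphi(x_s)\big)\Big].\tag{5}$$

Its only inputs are $K$, $T$ and the data. Define

$$r_T(\beta)=\begin{cases}(\log T/T)^{\beta},&0<\beta<1/2,\\ T^{-1/2}(\log T)^{3/2},&\beta=1/2,\\ T^{-1/2},&1/2<\beta<1.\end{cases}$$

**Theorem 1:** For every $(K,\rho)\in\mathcal P(\beta,A)$, Algorithm I satisfies $\mathbb E\,\Delta(\bar p)\lesssim r_T(\beta)$.

**Theorem 2:** For each $0<\beta<1$ there are $A_\beta\ge1$ and $c_\beta>0$ with the following property. For every $T\ge2$ there is a kernel $K$ on a finite set such that every learning rule $\mathbf z\mapsto\hat f$, possibly randomized, satisfies

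$$\sup_{\rho:\,(K,\rho)\in\mathcal P_\infty(\beta,A_\beta)}\mathbb E\,\Delta(\hat f)\ge c_\beta\,r_T(\beta).$$

Thus $r_T(\beta)$ is the capacity independent minimax rate of both classes in Definition 1 once $A\ge A_\beta$. Theorem 1 is proved in Section IV and Theorem 2 in Section VI.

### B. Rates in polynomial time

We do not know how to evaluate the Gaussian integrals in (5) in polynomial time. The second algorithm avoids them.

Let $G=(1+K+K^2)/3$, where the square is pointwise. This is a Mercer kernel with $G(x,x)\le1$. On $\mathcal H_G$ let $G_x\otimes G_x$ be the operator $v\mapsto v(x)G_x$. *Algorithm II* is (4) with

$$a_t(x)=\sum_{i\in I}\big\langle G_x,\big(e^{S_t^{i,+}}-e^{S_t^{i,-}}\big)G_x\big\rangle_G,\qquad S_t^{i,\pm}=\sum_{s<t}\log(1\pm\gamma_i\ell_s)\,G_{x_s}\otimes G_{x_s}.\tag{6}$$

Step $t$ needs $O(\log T)$ products and spectral decompositions of matrices of order $t-1$; see the appendix. Again $\beta$ is not an input.

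**Theorem 3:** Algorithm II satisfies $\mathbb E\,\Delta(\bar p)\lesssim T^{-s}(\log T)^2$ in each of the following cases.

1) $(K,\rho)\in\mathcal P(\beta,A)$ with $3/5<\beta<1$, and
$$s=\min\Big\{\frac12,\frac{7\beta-3}{7\beta-1}\Big\}.$$

2) $(K,\rho)\in\mathcal P_\infty(\beta,A)$ with $0<\beta<1$, and
$$s=\min\Big\{\frac12,\frac{\beta}{1+\beta-\beta\min\{\beta,1/2\}}\Big\}.$$

In both cases $s>\beta/(\beta+1)$. The exponent is optimal for $\beta\ge5/7$ in the first case and for $\beta\ge2/3$ in the second. Theorem 3 is proved in Section V.

### C. Limits of Tikhonov regularization and rate comparison

The next result, proved in Section VII, explains why the algorithm has to be changed.

**Theorem 4:** Let $0<\beta<1$. There are $c>0$ and $T_0$, depending only on $\beta$, such that the following holds for $T\ge T_0$. Let $\hat f$ be either

- $f_{\mathbf z,\lambda}$ from (1), with $\lambda>0$, or
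- $f_{T+1}$ from (2), with $0\le\lambda\le1$ and $\eta_t=\eta_1t^{-\theta}$, where $0<\eta_1\le1$ and $0\le\theta\le1$.

The parameters may be arbitrary functions of $T$ and $\beta$. Then $\mathbb E\,\Delta(\hat f)\ge cT^{-\beta/(\beta+1)}$ for some $(K,\rho)\in\mathcal P_\infty(\beta,65)$.

TABLE I. EXPONENTS UNDER CONDITION (3) ALONE

| | $\beta=1/2$ | $\beta=2/3$ | $\beta=5/7$ |
|---|---|---|---|
| Ying and Zhou [22], up to $\varepsilon$ | $1/6$ | $1/5$ | $5/24$ |
| Best earlier bounds, sharp by Theorem 4 | $1/3$ | $2/5$ | $5/12$ |
| Algorithm II | not covered | $5/11$ | $1/2$ |
| Algorithm I, minimax | $1/2$ | $1/2$ | $1/2$ |

The closest statistical results concern classes of Bayes rules described by entropy [21], [2] or by sparse dyadic expansions [13]. There the complexity of the class is an assumption, while here it is controlled through (3) for an arbitrary kernel.

Several of our tools are borrowed. The product weights come from [5], the mixture over learning rates from [10], and the conversion by averaging from [4]. Gaussian perturbation of kernel classifiers is the device of [12]. Chaining was combined with relative entropy in [3] and with online prediction in [8]. Matrix exponential updates are due to [20], and their kernel form to [11]. Polynomial approximation of the sign function in a larger RKHS appears in [16], and the cubic we use is the Newton–Schulz step for the sign function [9]. The sparse alternatives in Theorem 2 resemble those of wavelet estimation [7]. The step particular to Theorem 3 is to expand $f_c$ into products whose two factors are both controlled in $L^2_{\rho_X}$ by approximation errors.

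## III. BOUNDING THE POTENTIAL

Both upper bounds start from one estimate for the scheme (4). For bounded measurable nonrandom $g$ define

$$\mathcal L(g)=\frac1T\,\mathbb E\sum_{t=1}^T\ell_t\,g(x_t).$$

This functional is linear and $|\mathcal L(g)|\le\|g\|_1$. We shall often use

$$\log(1+u)\ge u-u^2,\qquad|u|\le1/2.\tag{7}$$

*Lemma 1:* Let $w\ge1$ be a constant. Suppose that for every sample there are numbers $W_t\ge0$ with $W_1\le w$ and

$$W_{t+1}\le W_t+\gamma_0\ell_ta_t(x_t),\qquad t=1,\dots,T.\tag{8}$$

Then $W_{T+1}\le w+1$ and

$$\mathbb E\,\Delta(\bar p)\le\mathcal L(f_c)+\frac{5\log(w+1)}{\sqrt T}.\tag{9}$$

*Proof:* We have $\ell_t(F_t-p_t)(x_t)\le0$. Indeed, the product vanishes if $y_tF_t(x_t)\ge-1$, and otherwise it equals $y_tF_t(x_t)+1<0$. Since $a_t=b_tF_t$ and $b_t>0$,

$$W_{t+1}+b_{t+1}\le W_t+b_t+\gamma_0b_t\ell_t(F_t-p_t)(x_t)\le W_t+b_t .$$

So $W_{T+1}$ and $b_{T+1}$ are at most $w+1$. Applying (7) to $\log b_{T+1}$ gives

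$$-\frac1T\sum_{t=1}^T\ell_tp_t(x_t)\le\gamma_0+\frac{\log(w+1)}{\gamma_0T}\le\frac{5\log(w+1)}{\sqrt T}.\tag{10}$$

As $|\bar p|\le1$, we have $f_\rho(f_c-\bar p)=|f_\rho||f_c-\bar p|$. This is at least $|f_\rho|$ wherever $\operatorname{sgn}\bar p\ne f_c$. Since $p_t$ is independent of $(x_t,y_t)$,

$$\mathbb E\,\Delta(\bar p)\le\mathbb E\int f_\rho(f_c-\bar p)\,d\rho_X=\frac1T\,\mathbb E\sum_{t=1}^Ty_t(f_c-p_t)(x_t).$$

If $\ell_t\ne y_t$, then $\ell_t=0$ and $p_t(x_t)=y_t$, so the $t$th summand is nonpositive. Replacing $y_t$ by $\ell_t$ can therefore only increase the sum. Now (9) follows from (10). ∎

## IV. THE OPTIMAL CONVERGENCE RATE

In this section and the next, $g_0=0$, and for $k\ge1$ the function $g_k$ satisfies (3) with $\lambda=2^{-k}$. Thus, for $k\ge0$,

$$\|g_k-f_c\|_1\lesssim\varepsilon_k:=2^{-k\beta},\qquad\|g_k\|_K\lesssim B_k:=2^{k(1-\beta)/2}.\tag{11}$$

Let $n_T\ge1$ be the largest integer with $n_T2^{n_T}\le T$. Then $n_T2^{n_T}>T/4$, so $2^{n_T}\asymp T/\log T$. It follows that

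$$r_T(\beta)\asymp\sum_{k=1}^{n_T}\varepsilon_k\sqrt{k2^k/T}.\tag{12}$$

Indeed, the sum has the order of its last term for $\beta<1/2$ and of its first term for $\beta>1/2$. For $\beta=1/2$ it equals $T^{-1/2}\sum_{k\le n_T}\sqrt k$.

We realize the Gaussian process as $\zeta(x)=\sum_m\omega_me_m(x)$. Here $(e_m)$ is an orthonormal basis of $\mathcal H_K$, the $\omega_m$ are independent standard normal variables, and $\zeta(x)=0$ where the series diverges. The process is jointly measurable, and $\zeta(x)$ is centered normal with variance $K(x,x)\le1$. We regard $P$ as the law of the coefficients of $(\zeta,\zeta')$.

Shifting the coefficients by those of $g,g'\in\mathcal H_K$ replaces the pair by $(\zeta+g,\zeta'+g')$. The shifted law $Q$ has relative entropy $\mathrm{KL}(Q\|P)=(\|g\|_K^2+\|g'\|_K^2)/2$. We also recall the Donsker–Varadhan inequality: for bounded measurable $Y$,

$$\mathbb E_QY\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^Y.\tag{13}$$

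*Proof of Theorem 1:* Put

$$W_t=\sum_{i\in I}2^{-i}\,\mathbb E_P\prod_{s<t}\big(1+\gamma_i\ell_s\varphi(x_s)\big).$$

Since $2^{-i}\gamma_i=\gamma_0$, relation (8) holds with equality, and $W_1\le2$. Lemma 1 gives $W_{T+1}\le3$. As $|\gamma_i\ell_t\varphi|\le1/2$, inequalities (7) and (13) show that, for every sample, every $i\in I$ and every $Q$,

$$\sum_{t=1}^T\mathbb E_Q\big[\gamma_i\ell_t\varphi(x_t)-\gamma_i^2\varphi(x_t)^2\big]\le\mathrm{KL}(Q\|P)+\log(3\cdot2^i).$$

For nonrandom $Q$ we take the expectation over the sample and get

$$\mathcal L(\mathbb E_Q\varphi)\le\gamma_i\,\mathbb E_Q\|\varphi\|_2^2+\frac{\mathrm{KL}(Q\|P)+\log(3\cdot2^i)}{\gamma_iT}.\tag{14}$$

Let $R_k=2+2\sqrt{2k}$, and define

$$c_k=\pi(R_kg_k+\zeta),\qquad\bar c_k=\mathbb E_Pc_k .$$

By symmetry $\bar c_0=0$. If $f_c(x)g_k(x)\ge1/2$ and $f_c(x)\zeta(x)\ge-\sqrt{2k}$, then $c_k(x)=f_c(x)$. The Gaussian tail bound and Markov's inequality give

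$$\mathbb E_P\,\rho_X\{c_k\ne f_c\}\le\rho_X\{f_cg_k<1/2\}+e^{-k}\le2\|g_k-f_c\|_1+e^{-k}\lesssim\varepsilon_k.\tag{15}$$

For $1\le k\le n_T$, let $Q_k$ be the law obtained by the shift $(R_kg_k,R_{k-1}g_{k-1})$. Under $Q_k$ the two terms of $\varphi(x)$ are distributed as $c_k(x)$ and $c_{k-1}(x)$. Their difference vanishes when both equal $f_c(x)$. Hence (11) and (15) yield

$$\mathbb E_{Q_k}\varphi=\bar c_k-\bar c_{k-1},\qquad\mathbb E_{Q_k}\|\varphi\|_2^2\lesssim\varepsilon_k,\qquad\mathrm{KL}(Q_k\|P)\lesssim k2^k\varepsilon_k .$$

Choose $i$ with $2^i\le\sqrt{k2^k}<2^{i+1}$. Then $i\in I$, $\gamma_i\asymp\sqrt{k2^k/T}$, and $\log(3\cdot2^i)\lesssim k\le k2^k\varepsilon_k$. By (14),

$$\mathcal L(\bar c_k-\bar c_{k-1})\lesssim\varepsilon_k\sqrt{k2^k/T}.$$

By (15), $\mathcal L(f_c-\bar c_{n_T})\le\|f_c-\bar c_{n_T}\|_1\lesssim\varepsilon_{n_T}$, and $\varepsilon_{n_T}$ is at most twice the last term of (12). Summing over $k$ gives $\mathcal L(f_c)\lesssim r_T(\beta)$. Since $T^{-1/2}\lesssim r_T(\beta)$, the theorem follows from (9). ∎

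The $L^1$ norm entered only through (15). Theorem 1 therefore remains true if $\|g-f_c\|_1$ in (3) is replaced by $\rho_X\{f_cg<1/2\}$, which gives a weaker hypothesis.

## V. CONVERGENCE RATES IN POLYNOMIAL TIME

Here $\mathcal L$ refers to Algorithm II. The rules for sums and products of kernels [1] give, for $g,g'\in\mathcal H_K$,

$$\|1\|_G\le\sqrt3,\qquad\|g\|_G\le\sqrt3\|g\|_K,\qquad\|gg'\|_G\le\sqrt3\|g\|_K\|g'\|_K.\tag{16}$$

*Lemma 2:* Algorithm II satisfies (9) with $w=4T$. Moreover, for $u,v\in\mathcal H_G$,

$$|\mathcal L(uv)|\lesssim\log T\Big(\frac{\|u\|_2\|v\|_G+\|u\|_G\|v\|_2}{\sqrt T}+\frac{\|u\|_G\|v\|_G}{T}\Big).\tag{17}$$

*Proof:* Fix the sample and let $\mathcal V$ be the span of $G_{x_1},\dots,G_{x_T}$. Each $S_t^{i,\pm}$ maps $\mathcal V$ into itself and vanishes on $\mathcal V^\perp$. With traces taken on $\mathcal V$, put

$$W_t=\sum_{i\in I}2^{-i}\big(\operatorname{tr}e^{S_t^{i,+}}+\operatorname{tr}e^{S_t^{i,-}}\big).$$

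Then $W_1\le4T$.

The operator $\Pi=G_{x_t}\otimes G_{x_t}$ has spectrum in $[0,1]$. By convexity, $e^{a\Pi}\preceq\mathrm{Id}+(e^a-1)\Pi$ for real $a$. The Golden–Thompson inequality states that $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ for symmetric matrices $S,S'$. Therefore

$$\operatorname{tr}e^{S_{t+1}^{i,\pm}}\le\operatorname{tr}e^{S_t^{i,\pm}}\pm\gamma_i\ell_t\big\langle G_{x_t},e^{S_t^{i,\pm}}G_{x_t}\big\rangle_G .$$

This proves (8), so Lemma 1 applies.

In particular every eigenvalue of $S_{T+1}^{i,\pm}$ is at most $\log(2^i(4T+1))\lesssim\log T$. For $\|f\|_G\le1$, inequality (7) gives

$$\sum_{t=1}^T(\pm\gamma_i\ell_t-\gamma_i^2)f(x_t)^2\le\langle f,S_{T+1}^{i,\pm}f\rangle_G\lesssim\log T .$$

Taking expectations, we obtain $|\mathcal L(f^2)|\lesssim\gamma_i\|f\|_2^2+(\log T)/(\gamma_iT)$. Since $\|f\|_2\le1$, there is $i\in I$ with $2^i\le\min\{\|f\|_2^{-1},\sqrt T\}<2^{i+1}$. For this $i$,

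$$|\mathcal L(f^2)|\lesssim\log T\,\big(\|f\|_2T^{-1/2}+T^{-1}\big).$$

By homogeneity it suffices to prove (17) for $\|u\|_G=\|v\|_G=1$. In that case we apply the last bound to both terms of $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$. ∎

We now expand $f_c$ into products. Put $H_k=B_k$ in case 1 of Theorem 3. In case 2 put $H_k=1$ and choose the $g_k$ bounded by $A$. In both cases $\|g_k\|_\infty\lesssim H_k$, and so

$$\|g_k-f_c\|_2\lesssim\alpha_k:=\sqrt{\varepsilon_kH_k}.$$

*Lemma 3:* For integers $0\le j\le n\le2\log_2T$, Algorithm II satisfies

$$\frac{\mathbb E\,\Delta(\bar p)}{(\log T)^2}\lesssim\frac{1+B_j^2\alpha_j+B_n\alpha_j+B_jB_n\alpha_n}{\sqrt T}+\frac{B_jB_n^2}{T}+H_jH_n\varepsilon_n.\tag{18}$$

*Proof:* Define

$$U_k=g_k+\tfrac12\,g_{\min\{k,j\}}(1-g_k^2),\qquad0\le k\le n .$$

Then $U_0=0$. Since $1-g_n^2=(f_c-g_n)(f_c+g_n)$,

$$\mathcal L(f_c-U_n)\le\|f_c-U_n\|_1\lesssim H_jH_n\varepsilon_n.\tag{19}$$

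Write $E_{a,b}=1-g_ag_b$. Expanding shows that $U_k-U_{k-1}=u_kv_k$, where $u_k=g_k-g_{k-1}$ and

$$v_k=\begin{cases}\frac12(E_{k,k}+E_{k-1,k}+E_{k-1,k-1}),&1\le k\le j,\\[2pt] \frac12(E_{j,k}+E_{j,k-1}),&j<k\le n.\end{cases}$$

The first factor satisfies $\|u_k\|_2\lesssim\alpha_k$ and $\|u_k\|_G\lesssim B_k$. For the second, $f_c^2=1$ gives $E_{a,b}=f_c(f_c-g_a)+g_a(f_c-g_b)$. Together with (16), this yields

$$\|E_{a,b}\|_2\lesssim\alpha_a+B_a\alpha_b,\qquad\|E_{a,b}\|_G\lesssim B_aB_b .$$

Set $l=\min\{k,j\}$. Then $\|v_k\|_2\lesssim\alpha_l+B_l\alpha_k$ and $\|v_k\|_G\lesssim B_lB_k$. By (17),

$$|\mathcal L(u_kv_k)|\lesssim\log T\Big(\frac{B_k\alpha_l+B_lB_k\alpha_k}{\sqrt T}+\frac{B_lB_k^2}{T}\Big).$$

Each of the three products on the right is a geometric sequence in $k$ on $[0,j]$ and on $[j,n]$. It is therefore largest at $k=0$, $k=j$ or $k=n$. Summing the $n\lesssim\log T$ bounds and using (19) and (9) proves (18). ∎

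*Proof of Theorem 3:* Both classes shrink as $\beta$ increases. So we may assume $\beta\le5/7$ in case 1 and $\beta\le2/3$ in case 2.

1) Here $\alpha_k=2^{k(1-3\beta)/4}$. Take $j=\lfloor\frac{2}{7\beta-1}\log_2T\rfloor$ and $n=2j$, so that $T\asymp2^{j(7\beta-1)/2}$. Then

$$B_j^2\alpha_j=B_n\alpha_j=2^{j(5-7\beta)/4}\ge1,\qquad B_jB_n\alpha_n=2^{j(2-3\beta)}\le2^{j(5-7\beta)/4},$$

where the last inequality uses $\beta\ge3/5$. The three terms on the right of (18) thus have the orders

$$2^{-j(7\beta-3)/2},\qquad2^{-j(6\beta-3)},\qquad2^{-j(7\beta-3)/2}.$$

The middle one is no larger than the others, again because $\beta\ge3/5$. Their sum has the order $T^{-(7\beta-3)/(7\beta-1)}$.

2) Here $\alpha_k=2^{-k\beta/2}$. Put $\mu=\min\{\beta,1/2\}$, $n=\lfloor\log_2T/(1+\beta-\beta\mu)\rfloor$ and $j=\lfloor\mu n\rfloor$. From $j\le n/2$ we get $B_j^2\le B_n$, and from $j\le\beta n$ we get $B_j\alpha_n\le\alpha_j$. Also

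$$B_n\alpha_j\asymp2^{n(1-\beta-\beta\mu)/2}\ge1,$$

because $\beta\le2/3$. So the first term in (18) has the order $B_n\alpha_j/\sqrt T\asymp2^{-n\beta}$. The second has the order $2^{n(\mu(1+\beta)/2-2\beta)}\le2^{-n\beta}$. The third equals $2^{-n\beta}\asymp T^{-s}$. ∎

## VI. THE MINIMAX LOWER BOUND

We use Fano's inequality in the following form. If $M$ equally likely laws have pairwise relative entropy at most $D$, then every test between them errs with probability at least $1-(D+\log2)/\log M$.

*Proof of Theorem 2:* For each level $k=1,\dots,n_T$ take $m_k=\lceil2^{k(1-\beta)}\rceil$ groups of points, all groups being disjoint. A group of level $k$ has $M_k=\lceil4\cdot2^{k\beta/2}\rceil$ points, each of mass $c_02^{-k}$. The total mass is at most $10c_0\sum_{k\ge1}2^{-k\beta/2}$. Fix $c_0=c_0(\beta)>0$ so that this is below $1$ and $c_0\le(\beta\log2)/8$. One further point, with $f_\rho=1$, carries the remaining mass. Let

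$$K(x,x')=\tfrac12\big(1+\mathbf 1\{x=x'\}\big).$$

In each group mark one point, uniformly and independently of the other groups. At level $k$ let $f_\rho=-h_k$ at marked points and $f_\rho=h_k$ at the others, where

$$h_k=\tfrac12\sqrt{k2^k/T}\le\tfrac12 .$$

We first verify (3). Given $\lambda\le1$, let $\Lambda$ be the set of marked points whose level satisfies $2^{-k}\ge\lambda$, and let $g=1-2\cdot\mathbf 1_\Lambda$. Then $\|g\|_\infty=1$ and

$$\|g\|_K^2\le2+8|\Lambda|\le C_\beta\lambda^{\beta-1},\qquad\|g-f_c\|_1\le2c_0\sum_{2^{-k}<\lambda}m_k2^{-k}\le C_\beta\lambda^\beta .$$

So every marking gives a pair in $\mathcal P_\infty(\beta,A_\beta)$ for a suitable $A_\beta$.

Fix a group of level $k$ and condition on the marks in all other groups. The relative entropy between labels of means $h$ and $-h$ is $h\log\frac{1+h}{1-h}\le4h^2$ for $0\le h\le1/2$. Moving the mark changes $f_\rho$ at two points. The $M_k$ possible laws of $\mathbf z$ therefore have pairwise relative entropy at most

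$$D=8Tc_02^{-k}h_k^2=2c_0k .$$

By the choice of $c_0$, we have $D+\log2\le\frac12\log M_k$.

A classifier that agrees with $f_c$ on the group identifies the mark. By Fano's inequality, $\operatorname{sgn}\hat f$ errs somewhere in the group with probability at least $1/2$. Such an error contributes at least $c_02^{-k}h_k$ to $\Delta(\hat f)$. The average of $\mathbb E\,\Delta(\hat f)$ over the markings is thus at least

$$\frac12\sum_{k=1}^{n_T}m_kc_02^{-k}h_k\ge\frac{c_0}4\sum_{k=1}^{n_T}\varepsilon_k\sqrt{k2^k/T}.$$

The theorem follows from (12). ∎

## VII. LOWER BOUNDS FOR TIKHONOV REGULARIZATION

This section proves Theorem 4. Put $\nu=T^{-\beta/(\beta+1)}$. Then $\nu(\nu T)^\beta=1$, and $\nu^2T$ is a positive power of $T$. All limits below are taken as $T\to\infty$ and are uniform in the parameters of the algorithms.

For (2) we have

$$f_t=\sum_{s<t}w_{s,t}\ell_sK_{x_s},\qquad w_{s,t}=\eta_s\prod_{s<r<t}(1-\eta_r\lambda)\in[0,1].$$

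Telescoping gives $\lambda\sum_{s<t}w_{s,t}\le1$. For (1), the optimality condition reads

$$f_{\mathbf z,\lambda}=\frac1{\lambda T}\sum_{t=1}^T\ell_tK_{x_t}.$$

Here $y_t\ell_t\in[0,1]$, with $y_t\ell_t=1$ if $y_tf_{\mathbf z,\lambda}(x_t)<1$ and $y_t\ell_t=0$ if $y_tf_{\mathbf z,\lambda}(x_t)>1$. The next three subsections cover all parameter choices.

### A. Strong regularization or small steps

Assume $\lambda\ge1/(\nu T)$, for either algorithm, or $\eta_T\le\nu$ for (2). In the latter case the monotone sequence $\eta_tt^{\beta/(\beta+1)}$ is at most $1$ at $t=1$ and at $t=T$, which gives $\sum_t\eta_t\le2\nu T$. In all these cases the weights in the expansions above lie in $[0,1]$ and sum to at most $2\nu T$.

Let $X=\{o,a,a'\}$, with masses $1-3\nu,\,2\nu,\,\nu$ and deterministic labels $1,\,1,\,-1$. Put $\delta=1/(16\nu^2T)$ and

$$K(o,o)=1,\quad K(a,a)=K(a',a')=\delta,\quad K(a,a')=\delta/2,\quad K(o,a)=K(o,a')=0 .$$

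Then $\|f_c\|_K^2=1+4/\delta$. For a parameter $\lambda'\le1$, the better of the choices $g=K_o$ and $g=f_c$ makes the left side of (3) at most

$$\lambda'+64\nu\min\{1,\nu T\lambda'\}\le65(\lambda')^\beta .$$

So $(K,\rho)\in\mathcal P_\infty(\beta,65)$.

For any one of the expansions, with weights $w_s$, let $V=\sum_sw_s\mathbf 1\{x_s=a\}$ and $V'=\sum_sw_s\mathbf 1\{x_s=a'\}$. The value of that expansion at $a$ is at most $\delta V$. Since $e^w-1\le2w$ on $[0,1]$, we have $\mathbb Ee^V\le e^{8\nu^2T}$. Hence

$$\operatorname{Prob}\{\delta V\ge1\}\le e^{-8\nu^2T}.$$

By a union bound over time, with probability $1-o(1)$ we have $\ell_t=1$ whenever $x_t=a$. On this event $\hat f(a')\ge\delta(V/2-V')$, where $V$ and $V'$ now belong to the expansion of $\hat f$.

Split the visits to $a$ by independent fair coins, so that $V=V_1+V_2$. The variables $V_1,V_2,V'$ are exchangeable. With probability at least $1/3$ we therefore have $V'\le\min\{V_1,V_2\}\le V/2$. So $a'$ is misclassified with probability at least $1/3-o(1)$, and $\mathbb E\,\Delta(\hat f)\ge\nu/4$ for large $T$.

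### B. The online scheme with weak regularization and large steps

Assume $\lambda<1/(\nu T)$ and $\eta:=\eta_T>\nu$. Let $X$ be one point, with $K=1$ and $f_\rho=h:=10^{-5}\nu$. Condition (3) holds with $g=1$. By induction $|f_t|\le2$.

Let $m=\lceil500/\eta^2\rceil$. For large $T$ we have $m\le T/2$, so $\eta_t\le2\eta$ for $t>T-m$. Also, for large $T$,

$$\prod_{T-m<t\le T}(1-\eta_t\lambda)\ge1-1002\lambda/\eta\ge\tfrac12 .$$

Thus $w_t:=w_{t,T+1}$ lies in $[\eta/2,\min\{1,2\eta\}]$ for $t>T-m$.

Consider the backward walk $Z_k=\sum_{t>T-k}w_ty_t$, with $Z_0=0$. Stop it at the time $\tau$ when it first leaves $[-2,1/2)$, or at $\tau=m$ if it has not left by then. Let $q$ be the probability that $Z_\tau<-2$, and $q_0$ the probability that the walk has not left.

We have $|Z_\tau|\le3$ and $0\le\mathbb EZ_k\le2\eta hm\le0.1$ for $k\le m$. Optional stopping for the martingale $Z_k-\mathbb EZ_k$ and for its compensated square gives

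$$\tfrac12(1-q-q_0)-3q-2q_0\le\mathbb EZ_\tau\le0.1,\qquad(1-h^2)\frac{m\eta^2}4\,q_0\le(3.1)^2 .$$

Hence $q_0\le1/12$ and $q\ge1/20$.

We claim that $Z_\tau<-2$ forces $f_{T+1}<0$. Call $t$ exceptional if $y_t=-1$ and $f_t<-1$. At exceptional times $\ell_t=0$, and at all other times $\ell_t\le y_t$. If no $t>T-\tau$ is exceptional, then $f_{T+1}\le2+Z_\tau<0$. Otherwise let $s$ be the last exceptional time. Then $T-s<\tau$, and $f_{T+1}\le-\frac12+Z_{T-s}<0$. This proves the claim, and so $\mathbb E\,\Delta(f_{T+1})\ge h/20$.

### C. The off-line scheme with weak regularization

Assume $\lambda<1/(\nu T)$. Let $\rho_X$ be uniform on $\lfloor\nu^2T\rfloor$ points, let $f_\rho=\nu$, and let $K(x,x')=\frac12(1+\mathbf 1\{x=x'\})$. Condition (3) holds with $g=1$. We can write

$$\hat f(x)=b+u_x,\qquad u_x=\frac1{2\lambda T}\sum_{t:\,x_t=x}\ell_t,\qquad b=\sum_{x\in X}u_x .$$

We have $b\le1$. Otherwise some $u_x$ would be positive, so $\hat f(x)>1$, and the optimality condition would give $u_x\le0$.

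Let $Y_x=\sum_{t:\,x_t=x}y_t$. If $\hat f(x)\ge0$, then $\ell_t\le y_t$ whenever $x_t=x$. In that case $-1\le u_x\le Y_x/(2\lambda T)$, which implies $\nu Y_x>-2$.

Now $\nu Y_x$ is a sum of independent terms bounded by $\nu\to0$, and its mean and variance both tend to $1$. By the central limit theorem, $\operatorname{Prob}\{\nu Y_x\le-2\}$ tends to a positive constant. Each point is therefore misclassified with probability bounded away from zero, and $\mathbb E\,\Delta(\hat f)\ge c\nu$. This completes the proof of Theorem 4. ∎

## VIII. CONCLUSION AND QUESTIONS

Under the hinge loss hypothesis of [22], the capacity independent minimax rate is $r_T(\beta)$, and an online algorithm attains it without knowing $\beta$. The familiar exponent $\beta/(\beta+1)$ is a limitation of the schemes (1) and (2), and it can be exceeded in polynomial time. The gain has a computational price: Algorithm II costs more per step than (2), and Algorithm I is not known to be efficient. The following questions remain open.

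1. Can the exponent $\min\{\beta,1/2\}$ be attained in polynomial time on $\mathcal P(\beta,A)$ for $\beta<5/7$? For $\beta\le3/5$, we have exceeded $\beta/(\beta+1)$ in polynomial time only with bounded approximants.

2. Can $\beta/(\beta+1)$ be exceeded with $O(t)$ operations at step $t$, as in (2)?

3. Our classifiers average the predictions $p_t$. Is there a similar scheme whose last prediction has the same rate?

## APPENDIX
## COMPUTING ALGORITHM II

Fix $t$, $i$ and a sign. Let $\Phi:\mathbb R^{t-1}\to\mathcal H_G$ send the $s$th unit vector to $G_{x_s}$. Then $\mathbf G=\Phi^*\Phi$ is the Gram matrix and $\mathbf k(x)=\Phi^*G_x=(G(x_s,x))_{s<t}$. The operator in (6) is $S=\Phi D\Phi^*$, where $D$ is diagonal with entries $\log(1\pm\gamma_i\ell_s)$.

Let $\chi$ be the entire function $\chi(u)=(e^u-1-u)/u^2$. The exponential series gives

$$\langle G_x,e^SG_x\rangle_G=G(x,x)+\mathbf k(x)^\top\Big[D+D\mathbf G^{1/2}\chi\big(\mathbf G^{1/2}D\mathbf G^{1/2}\big)\mathbf G^{1/2}D\Big]\mathbf k(x).$$

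So $a_t$ is a quadratic form in $\mathbf k(x)$. If a symmetric spectral decomposition is counted as $O(t^3)$ arithmetic operations, the matrix of this form is obtained in $O(t^3\log T)$ operations. Each evaluation of $p_t$ then takes $O(t^2)$ operations.
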